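# Understanding and Minimizing the Cost of Retokenizing Language Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A tokenized language model can be turned into a character-level one with one model run per character. Moving a model to a new vocabulary also requires the opposite conversion. For byte-pair encoding (BPE), known methods for this step either take exponentially many runs or give no bound on the resulting log loss. We determine its cost. We give an algorithm that converts any model to any BPE, WordPiece or Unigram tokenizer without finetuning, and loses at most $\varepsilon$ nats per character in expectation on every text. For texts of length $n$, an alphabet $\mathcal A$ and tokens of length at most $M$, it uses

$$O\big(|\mathcal A|\,\min(M,H)\,H/\varepsilon\big),\qquad H=\min(n,1/\varepsilon),$$

runs per character, whatever the size of the vocabulary. We prove that this is optimal in all four parameters, from small constant loss down to exponentially small loss. The lower bound matches up to a constant factor for Unigram and up to logarithmic factors for BPE. It also survives arbitrary finetuning of subexponentially many parameters.

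## 1. Introduction

Language models (LMs) predict tokens, and different model families use different tokenizers. Distillation, ensembling and speculative decoding all compare next-token probabilities, so they raise the question of whether one model can be made to predict the tokens of another. The same question underlies a more basic one. If every model can be moved to every tokenizer cheaply, then no tokenizer makes text much harder to predict than any other.

Phan et al. (2024) showed that tokenized and token-free LMs are statistically equivalent, and concluded that a model can in principle imitate one with a different vocabulary. The step from tokens to characters is now efficient (Phan et al., 2025a; Hayase et al., 2025). The step back is understood for maximum prefix encoding (MPE), the rule used by WordPiece, where a bounded window decides each token boundary. For BPE, the exact algorithm of Phan et al. (2025b) is exponential in the number of merges. Pruning and sampling methods are faster (Snæbjarnarson et al., 2026a; 2026b), but to our knowledge none guarantees a small loss at polynomial cost. The difficulty is that a token boundary can depend on text far ahead, so predicting it means summing over many futures.

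In this work we find the optimal trade-off between model runs and loss. Individual next-token probabilities are exponentially hard to approximate. Nevertheless, one can cheaply build a normalized tokenized LM that is almost as good as the original on every text. The worst-case cost is as follows.

| Regime | Optimal model runs per character |
|---|---|
| Loss $\varepsilon$ per character, $n\ge1/\varepsilon$, $M\le 1/\varepsilon$ | $\Theta(\lvert\mathcal A\rvert M/\varepsilon^2)$ |
| Loss $\varepsilon$ per character, $n\ge 1/\varepsilon$, $M\ge1/\varepsilon$ | $\Theta(\lvert\mathcal A\rvert/\varepsilon^3)$ |
| Loss $\Delta\le 1$ on the whole text, $M\le n$ | $\Theta(\lvert\mathcal A\rvert Mn^2/\Delta)$ |

We make three contributions:

- We give a conversion algorithm that attains these bounds for every tokenizer whose valid encodings are closed under prefixes. The source model may itself be tokenized (Theorem 3.2 and Corollary 3.3).
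- We prove a matching lower bound. It holds even for converters that need only be accurate on average and may reuse all earlier model runs (Theorem 4.1).
- We show that training on the source model does not remove this cost (Theorem 4.2).

## 2. Problem Setup

We first fix notation, then define the conversion problem and explain why it cannot be solved exactly at low cost.

### 2.1. Notations and Setup

**String Notations.** Strings are over a finite alphabet $\mathcal A$. We write $x_i^j=x_i\cdots x_j$, and $xy$ for concatenation. Logarithms are natural unless a base is shown.

**Tokenization Setting.** A vocabulary $\mathcal V\supseteq\mathcal A$ consists of nonempty strings of length at most $M$. A tokenizer is a map $\mathrm{encode}:\mathcal A^*\to\mathcal V^*$ with $\mathrm{decode}(\mathrm{encode}(x))=x$, where $\mathrm{decode}$ concatenates. A token sequence is *valid* if it is the encoding of its own decoding.

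**Definition 2.1.** (Prefix Stability) A tokenizer is prefix-stable if every prefix of a valid token sequence is valid.

For MPE and BPE, a token sequence begins the encoding of some string only if it is valid (Phan et al., 2024, Corollaries B.3 and H.3), so both are prefix-stable. A Unigram tokenizer (Kudo, 2018) returns a segmentation of minimum total cost. It is prefix-stable too, because its Viterbi recursion defines $\mathrm{encode}(x)$ as some $\mathrm{encode}(x_1^j)$ followed by one token.

**Source LMs.** A source $P$ assigns a distribution $P(\cdot|x)$ on $\mathcal A$ to every context $x$. One *model run* returns this distribution for one context. The probabilities $P(x)$ and $P(y|x)$ of strings are defined by the chain rule.

### 2.2. The Retokenization Problem

Let $\mathrm{spell}(x)\in(\mathcal A\times\{0,1\})^{|x|}$ be $x$ with flag $1$ on the last character of each token of $\mathrm{encode}(x)$, and flag $0$ elsewhere.

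**Definition 2.2.** (Converter) A converter for length $n$ is a randomized algorithm that may run $P$. For $i=1,\dots,n$, it announces a distribution on $\mathcal A\times\{0,1\}$ and is then shown the $i$-th symbol of $\mathrm{spell}(x)$. It must halt for every source and every $x\in\mathcal A^n$. Let $Q(x)$ be the product of the probabilities it announced for the symbols shown. Its *excess loss* is

$$\frac1n\,\mathbb E\log\frac{P(X)}{Q(X)},\qquad X\sim P .$$

An algorithm that outputs whole next-token distributions is a converter: summing over tokens with a common prefix gives the announcements at no extra cost. Conversely, announcements that only spell tokens of $\mathcal V$ define normalized next-token distributions. In both cases $Q(x)$ is the probability given to $\mathrm{encode}(x)$.

**Example.** Take the Unigram tokenizer in which $\#,\#0,\#1,00,01,10,11$ have cost $1$ and $0,1$ have cost $2$. It encodes $\#0110$ as $\#|01|10$, and $\#01101$ as $\#0|11|01$. The first token thus reveals the parity of the length of a number, however long that number is. A tokenized LM has to predict this parity before the digits, and then predict the digits conditionally on it.

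BPE can produce the same effect, which rules out accurate computation of individual probabilities.

**Proposition 2.3.** (Exact Conversion Is Hard) *Let $|\mathcal A|=3$. Deciding with error at most $1/3$ whether a next-token probability of $\mathrm{encode}(X)$ is zero takes $2^{\Omega(m)}$ runs for some BPE tokenizers with $m$ merges. It takes $2^{\Omega(n)}$ runs for the tokenizer of the example. If $P$ is given as a circuit, computing this probability is #P-hard.*

*Proof.* See Appendix B. ∎

**Remark 1.** Generating a text and then encoding it is easy, and so is scoring a complete text. The cost studied here is that of giving probabilities for what comes next, before it is seen.

## 3. Retokenizing with Bounded Loss

Fix a prefix-stable tokenizer, $n\ge1$ and $0<\varepsilon\le1$. Throughout the paper,

$$H=\min(n,1/\varepsilon),\qquad \kappa=\min(M,H).$$

The exact conversion weights each partial encoding by the probability that the future text confirms it. That probability can be tiny, and it can depend on distant text. Our method has two stages. We first replace it by a weight that has neither defect. We then estimate the new weight by rollouts, in such a way that the estimation errors are already paid for.

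### 3.1. Reweighting

A *node* is a pair $u=(x,j)$ with $0\le j\le|x|\le n$, where $x_{j+1}^{|x|}$ is a proper prefix of a token, possibly empty. It stands for $\mathrm{spell}(x_1^j)$ followed by the rest of $x$ with flags $0$. Its parent is obtained by deleting the last flagged character. Let $D(u,y)$ be the set of descendants of $u$ whose text is $xy$, counting $u$ as its own descendant.

**Proposition 3.1.** *The nodes form a tree, and the path from the root to $(x,|x|)$ reads $\mathrm{spell}(x)$. Moreover, $|D(u,y)|\le\min(M,|y|+1)$.*

*Proof.* See Appendix C. ∎

Set $\beta=e^{-1/(2H)}$ and $W=27\kappa/\varepsilon$. Give the node $(x,j)$ the reward $r=1$ if $|x|<n$, the reward $r=W$ if $j=|x|=n$, and $r=0$ otherwise. The weight of $u=(x,j)$ is

$$g(u)=\sum_{|y|\le n-|x|}\beta^{2|y|}\,P(y|x)\sum_{w\in D(u,y)}r(w).\tag{1}$$

For a child $v$ of $u$ with text $xa$, put $p_v=P(a|x)$. When $|x|<n$, splitting (1) by child gives

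$$g(u)=1+\beta^2\sum_{v\text{ child of }u}p_v\,g(v).\tag{2}$$

The discount $\beta$ limits the lookahead to about $H$ characters. The reward at inner nodes keeps $g$ at least $1$ along every encoding, however unlikely. Granting this reward everywhere is cheap because each text has few nodes.

### 3.2. Discounted Rollout Correction Algorithm

Let $B=36\kappa/\varepsilon$ and $N=\lfloor2B\rfloor$.

> **Algorithm 1.** Discounted Rollout Correction (DRC)
>
> **Rollout**$(v)$, where $v$ has text $x$:
> 1. Draw an integer $T\ge0$ with $\Pr(T\ge s)=\beta^s$, and replace it by $\min(T,n-|x|)$.
> 2. Sample $y_1^T$ from $P(\cdot|x)$.
> 3. Return $\sum_{s=0}^T\beta^s\sum_{w\in D(v,\,y_1^s)}r(w)$.
>
> **Announce**$(u)$:
> 1. For each child $v$ of $u$, take $N$ fresh independent rollouts $G_1,\dots,G_N$ from $v$, and set $\hat g(v)=(B+G_1+\dots+G_N)/(N+1)$.
> 2. Give the symbol that leads to $v$ a probability proportional to $p_v\,\hat g(v)$.

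If no child has $p_v>0$, the algorithm continues by any fixed rule that spells tokens of $\mathcal V$. This never happens on a text of positive probability.

Adding $B$ protects against severe underestimates. It inflates the normalizer by at most $1$ in expectation, and the constant term of (2) absorbs that amount.

**Theorem 3.2.** (Retokenization) *For every prefix-stable tokenizer, every source $P$ and every $x\in\mathcal A^n$ with $P(x)>0$, DRC satisfies*

$$\mathbb E\left[\frac{P(x)}{Q(x)}\right]\le e^{\varepsilon n},$$

*where the expectation is over the rollouts only. Each announcement takes at most $289\,|\mathcal A|\,\kappa H/\varepsilon$ model runs in expectation.*

*Proof.* See Appendix C. ∎

By Jensen's inequality, the expected log loss of DRC exceeds that of $P$ by at most $\varepsilon$ per character on every text. This therefore holds under any data distribution, whether or not $P$ models it well. By Markov's inequality, the total excess is above $\varepsilon n+t$ with probability at most $e^{-t}$. Also $\mathbb E\,Q(x)\ge e^{-\varepsilon n}P(x)$, so sampling from DRC reproduces the law of $\mathrm{encode}(X)$ within total variation $\varepsilon n$.

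**Corollary 3.3.** (Changing Vocabulary) *Let $P'$ be any LM over the tokens of another prefix-stable tokenizer $\mathrm{encode}'$. It may give positive probability to invalid encodings. Theorem 3.2 holds with $P'(\mathrm{encode}'(x))$ in place of $P(x)$, with the same number of runs of $P'$.*

*Proof.* See Appendix C. ∎

**Remark 2.** The length need not be known in advance. With $n=\infty$ and $r\equiv1$, the same proof gives $\mathbb E[P(x)/Q(x)]\le(9\kappa/\varepsilon)e^{\varepsilon|x|}$ for all $x$ with $P(x)>0$.

**Remark 3.** Pretokenization rules can break prefix stability. The theorem still holds, with $\kappa=k$, if the set of all spellings is accepted by a nondeterministic automaton with $k$ states (Appendix C). Some assumption is necessary: for an unrestricted tokenizer, even constant excess loss can take exponentially many runs (Proposition B.2).

## 4. Optimality

DRC discards all its rollouts after every character, and it guarantees more than a small average loss. Neither feature can be traded for a better worst-case cost.

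**Theorem 4.1.** (Lower Bound) *There are absolute constants $c,C>0$ with the following property. Let $\lambda=1$ for Unigram and $\lambda=2+\lceil\log_2H\rceil$ for BPE. Suppose that*

$$|\mathcal A|\ge3,\qquad M\ge2\lambda,\qquad H\ge C\lambda,\qquad \varepsilon H\ge2^{-cH/\lambda}.$$

*Then there is a tokenizer of that type over $\mathcal A$, with tokens of length at most $M$, such that every converter with excess loss at most $\varepsilon$ on all sources makes at least*

$$\frac{c}{\lambda^4}\cdot\frac{|\mathcal A|\,\kappa H}{\varepsilon}$$

*expected runs per character on texts drawn from some source.*

*Proof.* See Appendix D. ∎

The last hypothesis is automatic when $n\ge1/\varepsilon$. For $|\mathcal A|=3$ and $M=2$, the Unigram tokenizer in the theorem is the one in the example of Section 2.2. That fixed vocabulary of nine tokens therefore already costs $\Theta(\varepsilon^{-2})$ runs per character on long texts.

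The hard source is made of blocks of about $H$ characters. The token boundaries at the start of a block reveal a label, with about $\kappa$ possible values, that the source only writes at the end. The converter pays for this label at once, and must recover the payment by predicting the characters in between. Each of them carries a faint hidden bias. Learning the biases at one position takes about $|\mathcal A|\kappa/\varepsilon$ sampled labels, and reading one label takes about $H$ runs. A sampled label is useful at only $O(1)$ positions on average.

One might hope to learn these biases in advance. We model any such training by *advice*, a bit string that depends arbitrarily on $P$ but not on the text.

**Theorem 4.2.** (Finetuning Does Not Help) *For suitable $c$ and $C$, assume the hypotheses of Theorem 4.1 and $|\mathcal A|\le2^{cn}$. The same lower bound holds for converters for length $2n$ that have excess loss at most $\varepsilon/8$ and receive $\lfloor2^{n/4}\rfloor$ bits of advice.*

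*Proof.* See Appendix E. ∎

## 5. Conclusion

The equivalence between tokenized and token-free LMs has an efficient form. Any model can be moved to any prefix-stable tokenizer, and on long texts $q$ runs per character give an excess loss of order $\sqrt{|\mathcal A|M/q}$ for large $q$. In the worst case no method does better.

Our results are theoretical, and we have not optimized the constants or run experiments. The lower bounds use constructed vocabularies and sources, so natural text may be much cheaper to convert. For BPE, a factor of order $\log^4H$ separates our two bounds.

## References

- Berglund, M. and van der Merwe, B. Formalizing BPE tokenization. NCMA, 2023.
- Chijiwa, D. et al. Lossless vocabulary reduction for auto-regressive language models. arXiv:2510.08102, 2025.
- Coretti, S., Dodis, Y., Guo, S. and Steinberger, J. Random oracles and non-uniformity. EUROCRYPT, 2018.
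- Dauncey, S. and Wattenhofer, R. You can learn tokenization end-to-end with reinforcement learning. arXiv:2602.13940, 2026.
- Fesharaki, A. J., Rami, M. and Tchamkerten, A. Effective context in transformers: An analysis of fragmentation and tokenization. arXiv:2605.13485, 2026.
- Geh, R. et al. Where is the signal in tokenization space? EMNLP, 2024.
- Hayase, J., Liu, A., Smith, N. A. and Oh, S. Sampling from your language model one byte at a time. arXiv:2506.14123, 2025.
- Knuth, D. E. Estimating the efficiency of backtrack programs. Mathematics of Computation 29, 1975.
- Kudo, T. Subword regularization. ACL, 2018.
- Lin, C.-C. et al. Limitations of autoregressive models and their alternatives. NAACL, 2021.
- Marathe, K. et al. Breaking the token ceiling: Distilling smaller, stronger byte models. arXiv:2609.12303, 2026.
- Phan, B., Havasi, M., Muckley, M. and Ullrich, K. Understanding and mitigating tokenization bias in language models. arXiv:2406.16829, 2024.
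- Phan, B. et al. Exact byte-level probabilities from tokenized language models for FIM-tasks and model ensembles. ICLR, 2025a.
- Phan, B., Khisti, A. and Ullrich, K. Cross-tokenizer likelihood scoring algorithms for language model distillation. arXiv:2512.14954, 2025b.
- Singh, A. K. and Strouse, D. Tokenization counts: The impact of tokenization on arithmetic in frontier LLMs. arXiv:2402.14903, 2024.
- Snæbjarnarson, V. et al. Transducing language models. arXiv:2603.05193, 2026a.
- Snæbjarnarson, V. et al. Stochastic estimation of transduced language models. arXiv:2608.27428, 2026b.
- Tsybakov, A. B. Introduction to Nonparametric Estimation. Springer, 2009.
- Unruh, D. Random oracles and auxiliary input. CRYPTO, 2007.
- Vieira, T. et al. From language models over tokens to language models over characters. ICML, 2025.
- Zhao, S. et al. Probabilistic inference in language models via twisted sequential Monte Carlo. ICML, 2024.

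## A. Related Work

**Converting Between Vocabularies.** Phan et al. (2024; 2025a), Vieira et al. (2025) and Hayase et al. (2025) convert from tokens to characters. Corollary 3.3 uses the cover encodings of Phan et al. (2024) for that step. Chijiwa et al. (2025) and Phan et al. (2025b) convert to smaller vocabularies.

In the direction studied here, MPE is treated by Phan et al. (2024, Appendix F) and by Fesharaki et al. (2026), who transfer finite-context predictors to greedy tokenizers with bounded total loss. The closest work is the exact BPE recursion of Phan et al. (2025b), whose exponential cost is unavoidable by Proposition 2.3. Snæbjarnarson et al. (2026a; 2026b) compute or estimate prefix probabilities under finite-state transductions. We do not approximate those probabilities, and this is how we avoid the barrier.

**Lookahead and Hardness.** Berglund and van der Merwe (2023) study the lookahead of BPE, and Dauncey and Wattenhofer (2026) note that its boundaries leak future bytes. Our hard tokenizers imitate the right-to-left digit grouping examined by Singh and Strouse (2024). Lin et al. (2021) show that easily scored distributions can have hard conditionals, and Proposition 2.3 is an instance of this. Geh et al. (2024) prove hardness for the different task of summing over all encodings of a string.

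**Related Algorithms.** Reweighting by a lookahead function is Doob's transform, used for LMs by Zhao et al. (2024). Estimating sums over trees by random paths goes back to Knuth (1975), and $\hat g$ is a form of Laplace's add-one estimator. Spelling tokens with an end marker appears in Marathe et al. (2026). Appendix D adapts Assouad's method (see Tsybakov, 2009), and Appendix E adapts presampling and salting (Unruh, 2007; Coretti et al., 2018).

## B. Supporting Results on Tokenizers

Let $\#,0,1\in\mathcal A$, let $\{0,1\}\subseteq Z\subseteq\mathcal A\setminus\{\#\}$, and let $K\ge2$. A *template* is a string $\#w\#^r$ of a fixed length $L$, where $r\ge0$ and $w\in Z^*$ begins with $0^K$. We call $\#0^K$ its *header*.

Each template is written out as a *block*. For Unigram, $\lambda=1$ and the block is the template itself. For BPE, take any integer $\lambda$ with $2^{\lambda-2}\ge L$. Replace each $\#$ by $\#^\lambda$. Replace a letter $z\in Z$ at position $i$ by the *cell* $\#\langle i\rangle z$, where $\langle i\rangle$ is $i-1$ written with $\lambda-2$ bits.

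**Lemma B.1.** *There are a Unigram tokenizer and a BPE tokenizer, with tokens of length at most $\lambda K$, that act as follows on any text consisting of a binary string, then blocks, then copies of $\#$. No token crosses an end of a block. The flags in a block depend only on $|w|$. The flags on its written header determine $|w|\bmod K$.*

*Proof.* *(Unigram.)* Give cost $1$ to the words of $Z^K$ and to the words $\#v$ with $v\in Z^*$ and $|v|<K$. Give cost $2$ to all other single characters. A common rescaling turns these costs into negative log probabilities.

Every $\#$ starts a token, so each piece $\#w$ is segmented separately. It needs at least $\lceil(|w|+1)/K\rceil$ tokens. Exactly one segmentation uses only tokens of cost $1$: its first token is $\#$ followed by $|w|\bmod K$ letters, and the others have $K$ letters. This segmentation attains the bound, so it is the unique optimum.

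*(BPE.)* First list, by increasing length, the merges $(v,a)$ where $a$ is a character, $v$ is nonempty and $va$ is a prefix of a cell. These turn each cell of the text into one token and change nothing else.

Then, for $i=L-1,\dots,1$, list all merges of a cell of position $i$ with a concatenation of cells of positions $i+1,\dots,i+s$, for $1\le s<K$. Each such right part is already a token. By downward induction, when stage $i$ begins, the cells to the right of $i$ are grouped in $K$s from the right end of $w$. The cell at $i$ joins the leftmost group exactly when that group has fewer than $K$ cells. In the end, the first group has between $1$ and $K$ cells, and this number is congruent to $|w|$ modulo $K$. A bare $\#$ takes part in none of these merges, so blocks stay separate. ∎

**Proof of Proposition 2.3.** Take $K=2$, $Z=\{0,1\}$, an even $d$, and $f:\{0,1\}^d\to\{0,1\}$. The source draws $z$ uniformly and writes the block of the template

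$$\#00\,z\,0^{f(z)}\#^{1-f(z)}.$$

On impossible contexts it answers with the uniform distribution. With the smallest allowed $\lambda$, the BPE tokenizer has at most $2^\lambda+4L=O(d)$ merges.

Under Unigram, the first token is $\#0$ exactly when $f(z)=1$. Under BPE, the first $\lambda$ tokens are $\#$, and the next is a single cell exactly when $f(z)=1$. In both cases the probability is $2^{-d}|f^{-1}(1)|$.

One run evaluates $f$ at no more than one point. Deciding whether $f\equiv0$ takes $\Omega(2^d)$ evaluations, even with randomness. Taking $f$ to be a CNF formula gives #P-hardness. ∎

**Proposition B.2.** *Let $16$ divide $n$. There is a tokenizer with $M=2$ for which every converter that makes at most $2^{n/16}$ runs has excess loss at least $(1/16-2/n)\log2$ on some source.*

*Proof.* Let $d=n/4$. On $0^{2d}zw$ with $z,w\in\{0,1\}^d$, the tokenizer joins the $i$-th pair of initial zeros exactly when $w_i=1$, and uses single characters elsewhere. The source draws $z$ uniformly and sets $w=f(z)$, where $f$ is a uniformly random function. Its loss is $d\log2$.

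The collision probability of $f(z)$ has mean at most $2^{1-d}$. So the first $2d$ positions cost the converter at least $(d-1)\log2$ in expectation.

Let $p$ be the probability it then gives to the first half of $z$. If the flags showed an independent uniform $w$, we would have $\mathbb Ep\le2^{-d/2}$. The true experiment is obtained from that one by resetting $f(z)$ to $w$. This value is queried before the first half of $z$ has been shown with probability at most $2^{d/4}2^{-d/2}$. Hence $\mathbb Ep\le2^{1-d/4}$, and by Jensen's inequality these positions cost at least $(d/4-1)\log2$. The total excess is at least $(d/4-2)\log 2$. ∎

## C. Proofs for the Retokenization Method

### C.1. Proof of Proposition 3.1

If $j\le|x|$, deleting the last symbol of $(xa,j)$ gives $(x,j)$. For the node $(xa,|x|+1)$, let the last token of $\mathrm{encode}(xa)$ start at position $j+1$. By prefix stability, the tokens before it are $\mathrm{encode}(x_1^j)$, so deletion again gives the node $(x,j)$. This proves the first claim.

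A descendant $(xy,j')$ of $(x,j)$ has $j'=j$ or $|x|<j'\le|xy|$. It also has $0\le |xy|-j'<M$. These conditions give the two bounds. ∎

### C.2. Proof of Theorem 3.2

**Rollouts.** Since $H\ge1$, we have $1-\beta\ge1/(3H)$. Hence

$$\sum_{s\ge0}\beta^s\min(M,s+1)\le\min(3MH,\,9H^2)\le9\kappa H.\tag{3}$$

A rollout meets at most one node with reward $W$. By Proposition 3.1 and (3), its value lies between $0$ and $9\kappa H+W\le B$. Its $s$-th term is present with probability $\beta^s$, independently of the sampled text, so its mean is $g(v)$.

**Estimates.** Since $N+1>2B$,

$$\mathbb E\,\hat g(v)\le g(v)+\tfrac12.\tag{4}$$

Let $G_0$ be one more independent rollout, and read $0/0$ as $0$. By symmetry and $G_0\le B$,

$$\frac1{N+1}\ \ge\ \mathbb E\frac{G_0}{G_0+G_1+\dots+G_N}\ \ge\ \mathbb E\frac{G_0}{B+G_1+\dots+G_N}=\frac{g(v)}{N+1}\,\mathbb E\frac1{\hat g(v)}.$$

So whenever $g(v)>0$,

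$$\mathbb E[1/\hat g(v)]\le1/g(v).\tag{5}$$

**One Step.** Let $u\to v$ be an edge on the path to $(x,n)$. Then $p_v>0$ and $g(v)\ge1$. Each character leads to at most two children, so $\sum_wp_w\le2$, where $w$ ranges over the children of $u$. Estimates for different children are independent. Writing $Q(v|u)$ for the announced probability and using (4), (5) and (2),

$$\begin{aligned}
\mathbb E\frac{p_v}{Q(v|u)}&=p_v+\sum_{w\ne v}p_w\,\mathbb E\hat g(w)\;\mathbb E\frac1{\hat g(v)}\\
&\le\frac{\sum_wp_w\,g(w)+1}{g(v)}=\frac{\beta^{-2}(g(u)-1)+1}{g(v)}\le\beta^{-2}\,\frac{g(u)}{g(v)}.
\end{aligned}$$

**Whole Text.** The path is fixed by $x$, and its steps use independent rollouts, so these bounds multiply and telescope. The last node has weight $W$. By (3), the root has weight at most $9\kappa H+\beta^{2n}W$. Therefore

$$\mathbb E\frac{P(x)}{Q(x)}\le\beta^{-2n}\,\frac{9\kappa H+\beta^{2n}W}{W}=1+\frac{\varepsilon H}3\,e^{n/H}.$$

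If $H=n$, this is at most $1+\varepsilon n\le e^{\varepsilon n}$. If $H=1/\varepsilon$, it equals $1+e^{\varepsilon n}/3$, which is at most $e^{\varepsilon n}$ because $\varepsilon n\ge1$.

**Complexity Analysis.** One run gives all the $p_v$. There are at most $2|\mathcal A|$ children, each with $N\le72\kappa/\varepsilon$ rollouts. A rollout takes at most $\beta/(1-\beta)\le2H$ runs in expectation. The total is at most $1+288|\mathcal A|\kappa H/\varepsilon$. The sets $D(v,y)$ are found by encoding the prefixes of the rollout, which takes no model runs. ∎

**Finite-State Tokenizers.** For Remark 3, take as nodes all prefixes of spellings of texts of length $n$, with reward $W$ at depth $n$ and $1$ elsewhere. Assign to each node a state reached after reading it on some accepting run. Two nodes with the same text cannot share a state, since appending the same suffix would give two spellings of one text. So $|D(u,y)|\le k$, and the proof above applies with $\kappa=k$.

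### C.3. Proof of Corollary 3.3

A *cover* of a nonempty $x$ is a token sequence, valid for $\mathrm{encode}'$, whose decoding begins with $x$ and first reaches length $|x|$ in its last token. The only cover of the empty string is the empty sequence. Let $\nu(x)$ be the total $P'$-probability of the covers of $x$. Then $\nu(x)\ge P'(\mathrm{encode}'(x))$.

Among the covers of the strings $xa$, $a\in\mathcal A$, none is a prefix of another. By prefix stability, each equals or extends a cover of $x$. Hence $\sum_a\nu(xa)\le\nu(x)$. Define $P(a|x)=\nu(xa)/\sum_b\nu(xb)$, or the uniform distribution if the sum is zero. Induction gives $P(x)\ge\nu(x)$, and we apply Theorem 3.2 to this $P$.

By prefix stability again, a cover of $xa$ is $\mathrm{encode}'(x_1^j)$ followed by one token, for some $j\le|x|$. So $P(\cdot|x)$ is computed from runs of $P'$ on the encodings of the prefixes of $x$. DRC queries a context only after querying all its proper prefixes. With caching, each query costs at most one new run. ∎

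## D. Proof of Theorem 4.1

### D.1. The Random Source

Set

$$d=\Big\lfloor\frac H{20000\lambda}\Big\rfloor,\quad\theta=\frac1{\sqrt d},\quad\alpha=\sqrt{20000\lambda d\varepsilon},\quad A=\Big\lfloor\frac{|\mathcal A|-1}2\Big\rfloor,\quad R=\frac{AKd^2}{5000\alpha^2},$$

where $K$ is the largest even integer not exceeding $\min(M/\lambda,d)$. For small $c$ and large $C$, the hypotheses give $d\ge64$, $K\ge2$ and $2^{-d/2}\le\varepsilon H/2\le\alpha^2\le1$.

Choose $Z$ with $2A$ letters, and identify it with $\{1,\dots,A\}\times\{\pm1\}$. We write $z_i=(c_i,s_i)$ and $z_{<i}=z_1^{i-1}$. Identify the *labels* $\ell\in\{0,\dots,K-1\}$ with the pairs $(k,\sigma)\in\{1,\dots,K/2\}\times\{\pm1\}$.

Use the tokenizer of Lemma B.1 with $L=2K+3d\le5d$. The text consists of $J=\lfloor n/(\lambda L)\rfloor\ge n/(10\lambda d)$ blocks, padded with $\#$. Each block has its own independent random *tables*:

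1. There is an independent uniform sign $\xi(k,v,c')$ for each $k\le K/2$, each $v\in Z^*$ with $|v|<d$, and each $c'\le A$.
2. Each *leaf* $(z,y)\in Z^d\times\{0,1\}^d$ has an independent uniform *tail* $\tau(z,y)\in\{0,1\}^d$.
3. Each leaf has a *stored label* $\ell(z,y)$. Given the signs and tails, these are independent, with law

$$\pi_z(k,\sigma)=\frac1K\Big(1+\frac{\sigma\alpha}2\sin\Big(\theta\sum_{i=1}^d\xi(k,z_{<i},c_i)\,s_i\Big)\Big).$$

Given the tables, the source draws a uniform leaf independently for each block and writes the template

$$\#0^K\,z\,y\,\tau(z,y)\,0^{\ell}\,\#^{K-1-\ell},\qquad\ell=\ell(z,y).$$

A run is *charged* to the block containing the position it predicts. Its answer depends only on the part of the context inside that block, and is uniform if this part is impossible. By Lemma B.1, the flags in a block are a function of $\ell$, and those on the header determine $\ell$.

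From now on, expectations include the tables. Since $\mathrm{spell}$ is injective, the chain rule writes the total excess $\mathbb E\log(P(X)/Q(X))$ as a sum over positions. Each term is the expected KL divergence from the true law of the next flagged character, given the tables and the past, to the announcement. All terms are nonnegative.

**Lemma D.1.** *If at most $dR/100$ runs are charged to a block in expectation, then its positions contribute at least $\alpha^2/800$ to the total excess.*

The lemma implies the theorem. Suppose the converter makes at most $T_0=JdR/200$ runs in expectation. Then at least half of the blocks satisfy the hypothesis of the lemma, so the total excess is at least

$$\frac{J\alpha^2}{1600}\ge\frac54\,\varepsilon n.\tag{6}$$

A converter with excess loss at most $\varepsilon$ on all sources must therefore make more than $T_0$ expected runs on one of them. Finally,

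$$\frac{T_0}n\ge\frac{R}{2000\lambda}=\frac{AKd}{2\cdot10^{11}\lambda^2\varepsilon},$$

where $A\ge|\mathcal A|/4$, $K=\Omega(\kappa/\lambda)$ and $d=\Omega(H/\lambda)$.

The rest of this appendix proves Lemma D.1 for one fixed block. We follow the converter only up to its announcement for $z_d$.

### D.2. Reading a Label Is Expensive

A run charged to the block *opens* a leaf if the part of its context in the block begins with that leaf's text through the end of its tail. The answer to a run that opens no leaf is determined by the tails. Let $U$ count the distinct leaves opened before the announcement for $z_d$.

The text shown up to that time is independent of the tails of the block, so we may uncover them lazily. A run concerns at most one leaf. Compare its context with that leaf's tail from left to right, and stop after the first mismatch or one bit beyond the context. Each newly uncovered bit is uniform, so the comparison continues past it with probability at most $1/2$. A run thus uncovers at most two new bits in conditional expectation.

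All $d$ bits of an opened leaf have been uncovered. Hence $d\,\mathbb EU\le2\cdot dR/100$, and

$$\Pr(U>R)\le1/50.\tag{7}$$

### D.3. An Ideal Experiment

Up to the announcement for $z_d$, the execution is a function of the tables, the converter's coins, the earlier blocks, $z$ and $\ell$. Given the first four, $\ell$ follows the empirical law of the $2^d$ stored labels $\ell(z,\cdot)$.

In the *ideal experiment* we draw $\ell$ from $\pi_z$ instead, and leave everything else unchanged. We write $\Pr^*$ and $\mathbb E^*$ for it. The total variation distance $\delta$ between the two experiments satisfies

$$\delta\le\frac12\,\mathbb E\sum_\ell\sqrt{\pi_z(\ell)\,2^{-d}}\le\frac12\sqrt{K2^{-d}}\le\frac{\alpha\theta}{250}.\tag{8}$$

The last step uses $K\le d$, $\alpha^2\ge2^{-d/2}$ and $d\ge64$.

Let $\ell=(k,\sigma)$, and define

$$\xi_i=\xi(k,z_{<i},c_i),\qquad S_i=\sum_{j\le i}\xi_js_j,\qquad m_i=\frac\alpha2(\cos\theta)^{d-i}\sin(\theta S_i).$$

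Averaging $\pi_z$ over the last $d-i$ letters gives

$$\Pr{}^*(z_1^i,\ell\mid\text{tables})=(2A)^{-i}K^{-1}(1+\sigma m_i).\tag{9}$$

Let $\mathcal F_{i-1}$ consist of the tables, the coins, the earlier blocks, $\ell$ and $z_{<i}$. By (9) and the addition formula for the sine,

$$\Pr{}^*(z_i\mid\mathcal F_{i-1})=\frac{1+\sigma\xi_is_ib_i}{2A},\qquad b_i=\frac{\alpha\,(\cos\theta)^{d-i}\sin\theta\,\cos(\theta S_{i-1})}{2(1+\sigma m_{i-1})}.\tag{10}$$

In particular, $c_i$ is uniform given $\mathcal F_{i-1}$. Since $|m_{i-1}|\le1/2$, we have $|b_i|\le\alpha\theta$.

In $\mathbb E^*b_i$, the factor $1+\sigma m_{i-1}$ from (9) cancels the one in the denominator. For uniform $z_{<i}$, the mean of $\cos(\theta S_{i-1})$ is $(\cos\theta)^{i-1}$. Using $\sin\theta\ge5\theta/6$ and $(\cos\theta)^{d-1}\ge1-d\theta^2/2=1/2$, we get

$$\mathbb E^*b_i=\frac\alpha2\sin\theta\,(\cos\theta)^{d-1}\ge\frac{\alpha\theta}5.\tag{11}$$

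### D.4. The Signs Stay Hidden

Let $O_i$ be the set of leaves opened before the announcement for $z_i$, keeping only the first $\lfloor R\rfloor$. It is determined by $\mathcal F_{i-1}$. Put $O_0=\emptyset$. Let $N_i$ count the leaves $(z',y')\in O_i$ with $z'_{<i}=z_{<i}$ and $c'_i=c_i$.

By (10), every letter has conditional probability at most $3/4$. So for $i\ge t$, a leaf of $O_t\setminus O_{t-1}$ is counted in $N_i$ with probability at most $(3/4)^{i-t}/A$, given $\mathcal F_{t-1}$. Summing over $i$ and over the at most $R$ leaves,

$$\sum_{i=1}^d\mathbb E^*N_i\le4R/A.\tag{12}$$

Let $\mathcal C_i$ consist of $z_{<i}$, $c_i$, $\ell$, the coins, the earlier blocks, the tables of all other blocks, and all tails and signs of this block except $\xi_i$. By (9) and (10), the probability of $(z_{<i},c_i,\ell)$ given the tables involves neither $\xi_i$ nor the stored labels. So given $\mathcal C_i$, the sign $\xi_i$ is uniform. Given $\xi_i$ as well, the stored labels are independent with laws $\pi_{z'}$.

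Let $\mathcal W_i$ consist of $\mathcal C_i$ and the sequence of stored labels of $O_i$, in order of opening. Each leaf in this sequence is determined by $\mathcal C_i$ and the previous labels, and so is the end of the sequence. Put $\mu_i=\mathbb E^*[\xi_i|\mathcal W_i]$.

Flipping $\xi_i$ affects the label law only for leaves of the kind counted by $N_i$. For such a leaf it changes two probabilities, each by at most $\alpha\theta/K$, and all probabilities are at least $1/(2K)$. The KL divergence between the two laws is at most their $\chi^2$ divergence, which is at most $4\alpha^2\theta^2/K$ in either direction.

Given $\mathcal C_i$, let $\Pi_+$ and $\Pi_-$ be the laws of the label sequence when $\xi_i=+1$ and $\xi_i=-1$. The chain rule gives

$$\tfrac12\big(\mathrm{KL}(\Pi_+\|\Pi_-)+\mathrm{KL}(\Pi_-\|\Pi_+)\big)\le\frac{4\alpha^2}{dK}\,\mathbb E^*[N_i|\mathcal C_i].$$

By Bayes' rule, $\mathbb E^*[\,|\mu_i|\mid\mathcal C_i]$ is the total variation distance between $\Pi_+$ and $\Pi_-$. Pinsker's and Jensen's inequalities give $(\mathbb E^*|\mu_i|)^2\le2\alpha^2\,\mathbb E^*N_i/(dK)$. With (12) and Cauchy–Schwarz,

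$$\frac1d\sum_{i=1}^d\mathbb E^*|\mu_i|\le\sqrt{\frac{8\alpha^2R}{AKd^2}}=\frac1{25}.\tag{13}$$

### D.5. Hidden Signs Cause Loss

Let $q_i$ be the mean of $s_i$ given $c_i$ under the converter's announcement, with $q_i=0$ if this is undefined. Let $I_i$ indicate that at most $R$ leaves were opened before that announcement. Both $I_i$ and $I_iq_i$ are functions of $\mathcal W_i$. Define

$$f_i=I_i\,\sigma\,(\xi_i-\mu_i).$$

Then $|f_i|\le2$ and $\mathbb E^*[q_if_i]=0$. Also, $f_i$ is determined by $\mathcal F_{i-1}$ and $c_i$, and (10) gives $\mathbb E^*[s_i|\mathcal F_{i-1},c_i]=\sigma\xi_ib_i$. Therefore

$$\mathbb E^*[(s_i-q_i)f_i]=\mathbb E^*[I_ib_i(1-\xi_i\mu_i)]\ge\mathbb E^*b_i-\alpha\theta\,\Pr{}^*(U>R)-\alpha\theta\,\mathbb E^*|\mu_i|.$$

Now evaluate the same function in the real experiment. It is bounded by $4$ in absolute value, so its mean changes by at most $8\delta$. By (7), (8), (11) and (13),

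$$\frac1d\sum_{i=1}^d\mathbb E[(s_i-q_i)f_i]\ge\alpha\theta\Big(\frac15-\frac1{50}-\frac1{25}\Big)-9\delta\ge\frac{\alpha\theta}{10}.\tag{14}$$

Let $\bar s_i$ be the real conditional mean of $s_i$ given the tables, the coins, the flagged text before $z_i$, and $c_i$. The header determines $\ell$, so $f_i$ is a function of these data. We may thus replace $s_i$ by $\bar s_i$ in (14). Cauchy–Schwarz then gives

$$\sum_{i=1}^d\mathbb E(\bar s_i-q_i)^2\ge d\Big(\frac{\alpha\theta}{20}\Big)^2=\frac{\alpha^2}{400}.$$

Consider the KL term at the position of $z_i$. Dropping the flag and applying the chain rule to $(c_i,s_i)$ bounds it below by the expected divergence between the two laws of $s_i$ given $c_i$. By Pinsker's inequality, this is at least $\frac12\mathbb E(\bar s_i-q_i)^2$. Summing over $i$ proves Lemma D.1, and with it Theorem 4.1. ∎

## E. Proof of Theorem 4.2

Let $\mathcal D$ be the law of the random source of Appendix D. Every source in its support is uniform on the same number of texts, so all have the same entropy $h$. By (6), no converter has, on average over $\mathcal D$, both log loss at most $h+\varepsilon n$ and at most $T_0$ runs.

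Draw an independent source $P_u\sim\mathcal D$ for each *key* $u\in\{0,1\}^n$. The new source writes a uniform key $u$ and then a text from $P_u$. By Lemma B.1 and prefix stability, the two halves are encoded separately.

Suppose that a converter with $S\le2^{n/4}$ bits of advice has, on every such source, total excess at most $\varepsilon n/4$ and at most $T_0/2$ expected runs. We derive a contradiction by removing the advice.

**Bounding Loss and Runs.** Mix each announcement with the uniform distribution, with weight $\varepsilon/16$. This adds at most $\varepsilon n/4$ to the loss and bounds the loss by $\Lambda=2n\log(32|\mathcal A|/\varepsilon)$.

Next, switch to uniform announcements if the converter is about to exceed $T_1=2T_0\Lambda/(\varepsilon n)$ runs. By Markov's inequality, this adds at most $\varepsilon n/4$ to the expected loss. The key costs at least $n\log2$ in expectation, so the expected loss on the second half is at most $h+3\varepsilon n/4$.

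**Presampling.** A *trial* draws a text using $2n$ runs and executes the modified converter on it with fresh coins. Its record lists all coins, queries and answers. Perform $F=\lceil2^{n/2}\rceil$ trials with the same source and advice.

Let $\mathbb P$ be the joint law of the sources, the advice and the records. Let $\mathbb P'$ be the law when the advice is uniform and independent of the sources. Then $\mathbb P\le2^S\mathbb P'$, so $\mathrm{KL}(\mathbb P\|\mathbb P')\le S$.

The *history* of a trial consists of the advice and the earlier records. By the chain rule and Pinsker's inequality, there is a trial $j$ whose laws given its history, under $\mathbb P$ and $\mathbb P'$, are at total variation distance at most $\sqrt{S/F}\le2^{-n/8}$ on average over $\mathbb P$.

A history contains queries to at most $F(T_1+2n)$ of the sources $P_u$. Under $\mathbb P'$ and given the history, the remaining sources are independent draws from $\mathcal D$, independent of the queried ones.

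**Removing the Advice.** We build a converter without advice for an unknown $P\sim\mathcal D$. It privately draws a history for trial $j$ from $\mathbb P$, then all sources from $\mathbb P'$ given that history, and then a uniform key $u$. It replaces $P_u$ by $P$. It then simulates the advised converter on $u$ followed by the text it is shown.

Unless the history queried $P_u$, this reproduces trial $j$ under $\mathbb P'$ given the history. So the loss and the number of runs in the simulation are within total variation

$$\delta'=2^{-n/8}+F(T_1+2n)2^{-n}$$

of those in a true trial. The hypotheses bound $T_1$, $\Lambda$ and $1/\varepsilon$ by $n^{O(1)}2^{O(cn)}$, and $n\ge C$. For small $c$ and large $C$, we thus have $\delta'\Lambda\le\varepsilon n/4$, which also gives $\delta'T_1\le T_0/2$.

The new converter has expected loss at most $h+\varepsilon n$ and makes at most $T_0$ expected runs, contradicting (6). The advised converter must therefore make more than $T_0/(4n)$ expected runs per character on some source. ∎
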